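# Realized Jump Regressions: Optimal Rates for Time-Varying Jump Betas and Jump Factor Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that time-varying jump betas can be estimated, and the factors that carry them selected, from $n$ high-frequency observations on a fixed time interval. We determine the optimal rates for both tasks. The factors have jumps of activity index $r\in(0,2)$, and the jump betas are Itô semimartingales. The minimax rate for the integrated jump beta is $n^{-r/(2+r)}$. A recursive instrumental-variable estimator attains it without knowledge of $r$ and yields feasible confidence intervals. Among $p$ candidate factors, the smallest persistent jump beta that permits exact selection is of order $n^{-r/(2+r)}\sqrt{\log p}+n^{-1/2}(\log p)^{1/r}$, as long as $\log p$ is below a small multiple of $(n/\log n)^{r/2}$. Above a large multiple of this bound, no procedure can reliably select even jump betas equal to one.

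**JEL Classifications:** C14, C22, C58, G12

**Keywords:** jump regressions, time-varying betas, infinite activity, minimax rates, model selection

## 1 Introduction

A continuous-time factor model gives an asset two sets of loadings, one for the diffusive moves of the factors and one for their jumps. The two can differ, and there is evidence that jump exposure carries its own risk premium (Bollerslev, Li and Todorov, 2016). Kolokolov and Yu (2026) let both vary over time. They estimate the integrated continuous beta and select the relevant factors from a large pool. Jumps are removed by truncation, and the jump betas are assumed to have the same support as the continuous ones. We ask whether the jump betas can themselves be estimated and selected.

With finitely many jumps, a time-varying jump beta affects the data only at finitely many times, so its integral is not identified. Infinite activity restores identification, but at a price. If the activity index is $r$, jumps larger than $u$ occur about $u^r$ apart, and each reveals the beta with error $n^{-1/2}/u$. Integrating from these observations produces an interpolation error of order $u^r$ and a sampling error of order $n^{-1/2}u^{r/2-1}$. They balance at
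$$u_n=n^{-1/(2+r)},\qquad h_n=u_n^r=n^{-r/(2+r)}.$$
Two features stand between this calculation and a theorem. The jump times are endogenous, because their intensity may move with the beta. The jump sizes are also measured with a diffusive error that is correlated with the regression error.

For a fixed number of factors, we prove that $h_n$ is the minimax rate for the integrated jump beta. We obtain a centered stable central limit theorem at this rate. The resulting confidence intervals require no estimate of $r$, of the Lévy measure, or of any volatility.

For $p$ candidates, of which a bounded number are relevant, we prove that the threshold for exact selection is
$$\psi_n=n^{-r/(2+r)}\sqrt{\log p}+n^{-1/2}(\log p)^{1/r}.$$
Selection breaks down altogether when $\log p$ passes the order $(n/\log n)^{r/2}$. All upper and lower bounds match up to constants. The continuous betas may be dense, and the residual may have jumps of infinite variation.

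Three bodies of work are closely related. The first concerns jump regressions. Todorov and Bollerslev (2010) and Li, Todorov and Tauchen (2017) estimate a jump beta that is constant over the window. Aït-Sahalia, Jacod and Xiu (2025) study jump risk premia over a growing time span. To our knowledge, no fixed-span convergence rate or distribution theory was available for a stochastically varying jump beta.

The second concerns time-varying continuous betas. Aït-Sahalia, Kalnina and Xiu (2020) treat fixed dimension. Kim and Shin (2023), Kolokolov and Yu (2026) and Zhu (2026) treat sparse estimation, global selection and spot screening. Our results show that the jump component obeys different laws in both $n$ and $p$.

The third supplies our tools. Our instruments adapt the decorrelating recursion of Deshpande, Mackey, Syrgkanis and Taddy (2018) to a moving coefficient, with a contraction estimate as in Strohmer and Vershynin (2009). The bias correction is a jackknife in the spirit of Li, Liu and Xiu (2019), and the studentization follows Ibragimov and Müller (2010). The selection rule uses block votes, as in Lugosi and Mendelson (2020). The lower bounds build on information arguments for support recovery (Wainwright, 2009; Jin, Kim and Rao, 2011) and on the undetectability of sparse Gaussian mixtures (Donoho and Jin, 2004).

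Section 2 sets out the model, Section 3 gives the procedures and theorems, and Section 4 concludes. All proofs are in the Appendix.

## 2 Continuous-Time Jump Regression Model

A response $Y$ and factors $X=(X_1,\dots,X_p)^\top$ are defined on $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,1]},\mathbb P)$. They are observed at $t_i=i\Delta_n$, where $\Delta_n=1/n$. We write $\Delta_i^nV=V_{t_i}-V_{t_{i-1}}$ and $\Delta V_t=V_t-V_{t-}$. The model of Kolokolov and Yu (2026) is
$$Y_t=Y_0+\int_0^t\beta_{s-}^\top dX_s^c+\sum_{s\le t}(\beta^J_{s-})^\top\Delta X_s+Z_t,$$
where $X$ and $Z$ have no common jumps. With $U=\int(\beta_--\beta^J_-)^\top dX^c+Z$, it becomes
$$Y_t=Y_0+\int_0^t(\beta^J_{s-})^\top dX_s+U_t,\qquad \Delta X_t\,\Delta U_t=0\ \text{ for all }t.\tag{1}$$
We take (1) as the model, since it remains meaningful for jumps of infinite variation. The diffusive parts of $U$ and $X$ may be correlated. Our target is the integrated jump beta
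$$I\beta^J=\int_0^1\beta_t^J\,dt.$$
The relevant factors form a nonrandom set $S$, and $\beta_j^J\equiv0$ for $j\notin S$.

Write a real Itô semimartingale $V$ as the sum of its initial value, a drift $\int b_s\,ds$, a continuous martingale $M^V$ with spot variance $c_t^V$, and compensated jumps with compensator $F_t^V(dz)\,dt$. Call $V$ *$\kappa$-bounded* if $|b_t|$, $c_t^V$, $\int z^2F_t^V(dz)$ and $|\Delta V_t|$ are all at most $\kappa$.

**Assumption 1.** The process $U$, each $X_j$ and each $\beta_j^J$ are $\kappa$-bounded. For $V=\beta_j^J$, also $\int|z|F_t^V(dz)\le\kappa$.

The next assumption concerns a set $A$ of factors. Let $F_t(dz)\,dt$ be the jump compensator of $X_A$, and put
$$\Lambda_t^u(f)=u^r\int f(z/u)\,F_t(dz).$$
Let $\mathcal C$ be the set of continuously differentiable functions that vanish on the unit ball and satisfy $|f(x)|+|x||\nabla f(x)|\le1$.

**Assumption 2.** For some $r\in(0,2)$:

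(i) $F_t(|z_j|>u)\le\kappa u^{-r}$ for all $j\in A$ and $u>0$, and $F_t(|v^\top z|>u)\ge u^{-r}/\kappa$ for all unit vectors $v$ and $u\le1/\kappa$;

(ii) $\mathbb E[\,|\Lambda_t^u(f)-\Lambda_s^u(f)|^2\mid\mathcal F_s]\le\kappa(t-s)$ for all $s<t$, $f\in\mathcal C$ and $u\le1/\kappa$.

Part (i) says that every portfolio of these factors has jump activity $r$. It plays the role of a nonsingular covariance matrix. Part (ii) gives the jump intensity the regularity of a semimartingale. No independence is imposed between the betas, the intensities and the prices.

Only the distribution theory needs the following additional conditions.

**Assumption 3.** The process $\beta^J$ is continuous. The spot covariance of $(X_A,U)$ is càdlàg, and $c_t^U\ge1/\kappa$. For some $r'<2$, $\int|z|^{r'}F_t^U(dz)\le\kappa$. There are random measures $\Lambda_t$ such that $\Lambda_t^u(f)\to\Lambda_t(f)$ as $u\to0$, for every outcome, every $t$ and every $f\in\mathcal C$.

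The last condition is a version of the stable-like behavior of small jumps used by Aït-Sahalia and Jacod (2009). The conditions on $F_t$ hold, for example, when the jump part of $X_A$ is $\int\sigma_{s-}dL_s$. Here $L$ is a nondegenerate truncated $r$-stable process, and $\sigma$ is a bounded matrix with bounded inverse and $\kappa$-bounded entries.

## 3 Estimation Method and Theoretical Results

Section 3.1 defines the estimator and Section 3.2 establishes its optimality. Section 3.3 develops inference, and Section 3.4 treats selection.

### 3.1 Estimation Method

Fix a smooth nondecreasing function $\chi$ that equals zero on $[0,1]$ and one on $[2,\infty)$. Let
$$g(x)=\chi(|x|)\,x/|x|^2.$$
Choose a set $A$, a threshold $u$, and a window of consecutive sampling intervals. Write $x_i=\Delta_i^nX_A$ and $y_i=\Delta_i^nY$. Starting from the zero matrix at the left end of the window, compute
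$$w_i=H_{i-1}\,g(x_i/u)/u,\qquad H_i=H_{i-1}-w_ix_i^\top+\Delta_nI.\tag{2}$$
The estimator is
$$\widehat\beta^A=\Bigl(\sum_iw_ix_i^\top\Bigr)^{-1}\sum_iw_iy_i,\tag{3}$$
and is set to zero if the matrix is singular.

The matrix $H_i$ records, direction by direction, the elapsed time that has not yet been assigned to a jump. With one factor and a sharp cutoff, (3) weights each ratio $y_i/x_i$ by the time since the previous large increment. The weights never look ahead. The interpolation error is therefore essentially an Itô integral with respect to $\beta^J$, even when the jump times are endogenous.

Let $\bar\beta$ be the average of $\beta^J_{A,t_{i-1}}$ over the window, and put
$$h=u^r,\qquad\varsigma=\sqrt{\Delta_n}/u.$$

**Lemma 1.** Let Assumptions 1 and 2 hold for a set $A\supseteq S$, and fix $C_1\ge1$. There are constants $C_0$ and $C$, depending only on $(r,\kappa,|A|,C_1)$, such that the following holds for large $n$. If $C_0\sqrt{\Delta_n\log n}\le u\le C_1u_n$, and the window starts at $t$ and has length $\ell$, then for all $z>0$,
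$$\mathbb P\Bigl(|\widehat\beta^A-\bar\beta|>z\,\varsigma\bigl(\sqrt{h/\ell}+\varsigma\bigr)\Bigm|\mathcal F_t\Bigr)\le C\Bigl(\frac1z+\frac h\ell\Bigr).$$

### 3.2 The Optimal Rate of Convergence

Here and in Section 3.3, $p$ is fixed, $A=\{1,\dots,p\}$, and the window is $[0,1]$. Let $\mathcal P$ be the class of models satisfying Assumptions 1 and 2.

**Theorem 1.** (i) If $u\asymp u_n$, then
$$\lim_{z\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P}\mathbb P\bigl(|\widehat\beta^A-I\beta^J|>zh_n\bigr)=0.$$
(ii) If $\kappa$ exceeds a constant depending on $(r,p)$, there is $c>0$ such that
$$\liminf_{n\to\infty}\inf_{T_n}\sup_{\mathcal P}\mathbb P\bigl(|T_n-I\beta^J|>ch_n\bigr)\ge\tfrac12,$$
where the infimum runs over all estimators.

The lower bound uses a single model with Lévy factors and a Brownian beta. It holds even if that model is known and the factors are observed continuously.

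### 3.3 Central Limit Theorem and Feasible Inference

The estimator (3) has two biases of order $h_n$. One comes from assigning elapsed time to later jumps, and is inversely proportional to the gain of the recursion. The other comes from measurement error in the jump sizes, and is proportional to $u^{-2}$. Neither proportionality involves $r$, so both biases can be removed with known weights.

Fix an integer $m\ge2$. For $k\in\{1,\dots,m\}$, $l\in\{1,2\}$ and $\gamma\in\{1,\frac12\}$, let $\widehat\beta_{k,l,\gamma}$ be (3) computed from
$$w_i=\gamma\,\mathbf 1_{\{i\equiv k\bmod m\}}H_{i-1}\frac{g(x_i/(lu))}{lu},\qquad H_i=H_{i-1}-w_ix_i^\top+\omega_iI.\tag{4}$$
The weights $\omega_i$ remove an end effect. With $n_0=\lceil n\varsigma^{3/2}\rceil\wedge\lfloor n/2\rfloor$, they equal zero for the last $n_0$ indices, $2\Delta_n$ for the preceding $n_0$, and $\Delta_n$ otherwise. Define
$$\widetilde\beta_k=\tfrac43\bigl(2\widehat\beta_{k,2,1}-\widehat\beta_{k,2,1/2}\bigr)-\tfrac13\bigl(2\widehat\beta_{k,1,1}-\widehat\beta_{k,1,1/2}\bigr),\qquad\widehat{I\beta}{}^J=\frac1m\sum_{k=1}^m\widetilde\beta_k.\tag{5}$$

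**Theorem 2.** Let Assumptions 1–3 hold, and let $u/u_n$ converge to a positive constant. Then the vectors $h^{-1}(\widetilde\beta_k-I\beta^J)$, $k=1,\dots,m$, converge jointly and stably in law. Conditionally on $\mathcal F$, the limits are independent $N(0,\Sigma)$ vectors. The matrix $\Sigma$, given in (A.12), is almost surely positive definite.

The threshold can be chosen from the data. Draw $\Upsilon$ uniformly on $[1,2]$, independently of $\mathcal F$, to rule out ties. Let $\widehat u$ be the smallest integer power of two such that
$$\sum_{i=1}^n\chi(|x_i|/u)\le\Upsilon nu^2.\tag{6}$$
For a fixed $v\ne0$, let $s_v^2$ be the sample variance of $v^\top\widetilde\beta_1,\dots,v^\top\widetilde\beta_m$, with divisor $m-1$.

**Theorem 3.** Theorem 1(i) remains true with $u=\widehat u$. Under Assumptions 1–3, the same choice gives $s_v=O_p(h_n)$ and
$$\frac{\sqrt m\;v^\top(\widehat{I\beta}{}^J-I\beta^J)}{s_v}\xrightarrow{\ \mathcal L\ }t_{m-1}.$$

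Student quantiles thus give asymptotically exact confidence intervals whose length has the order of the minimax rate. Whenever the integrated continuous beta is estimable at rate $n^{-1/2}$, the same statistic tests whether the two integrated betas coincide.

### 3.4 Model Selection

Now let $p$ grow, with $|S|\le\bar q$ for a fixed $\bar q$. Let $\Omega(b,\pi)$ be the event that, for every $j\in S$, there is an interval of length $\pi$ on which $\beta_j^J$ keeps one sign and $|\beta_j^J|\ge b$. These intervals may be random and may differ across factors.

Split the sample into $K=\lceil(4\bar q+1)\log p+12/\pi\rceil$ blocks, with endpoints $\lfloor nk/K\rfloor/n$. Let $\widehat\beta^{A,k}$ be the estimator (2)–(3) on block $k$.

Call a set $A$ with $|A|\le\bar q$ *adequate* if no added factor wins many blocks. Precisely, for every $A'\supseteq A$ with $|A'|\le2\bar q$ and every $j\in A'\setminus A$, we require
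$$\#\{k:|\widehat\beta_j^{A',k}|>\lambda_n\}\le\pi K/6.$$
Let $\widehat S$ be a smallest adequate set, or the empty set if there is none.

**Theorem 4.** Let Assumption 1 hold, and let Assumption 2 hold for every nonempty $A\supseteq S$ with $|A|\le2\bar q$. There are constants $c,C_2,C_3$, depending only on $(r,\kappa,\bar q,\pi)$, with the following property. Take $u=\min\{u_n,(C_2K)^{-1/r}\}$ and $\lambda_n=C_3\psi_n$. If $n$ is large, $p\ge2$ and $\log p\le c(n/\log n)^{r/2}$, then
$$\mathbb P\bigl(\{\widehat S\ne S\}\cap\Omega(3\lambda_n,\pi)\bigr)\le1/p.$$

This yields an oracle property. Suppose that the model for $(X_S,Y)$ is fixed and satisfies Assumption 3, and that almost surely no relevant beta vanishes identically. Then $\mathbb P(\Omega(b,\pi))\to1$ as $b,\pi\to0$. If $p\to\infty$ and $\log p=o((n/\log n)^{r/2})$, letting $\pi$ decrease slowly enough gives $\mathbb P(\widehat S=S)\to1$. Theorem 3 then applies to the regression on the selected factors.

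Neither condition of Theorem 4 can be improved in order. Let $\mathcal P_p(b)$ contain the models that satisfy its assumptions and have $\beta^J_{j,t}\ge b$ for all $t$ and all $j\in S$.

**Theorem 5.** Let $\bar q\ge2$ and $0<b\le1$, and let $\kappa$ exceed a constant depending on $(r,\bar q)$. There are $c,C>0$ such that, for large $n$ and $p$,
$$\inf_{\widetilde S}\sup_{\mathcal P_p(b)}\mathbb P(\widetilde S\ne S)\ge\tfrac12$$
whenever (i) $b\le c\psi_n$, or (ii) $\log p\ge C(n/\log n)^{r/2}$. The infimum runs over all selectors.

Together, Theorems 4 and 5 identify three regimes.

| Size of the pool | Smallest selectable jump beta | Obstacle |
|---|---|---|
| $\log p\le n^{r/(2+r)}$ | $n^{-r/(2+r)}\sqrt{\log p}$ | Movements in other betas mask a weak factor |
| $n^{r/(2+r)}\le\log p\le c(n/\log n)^{r/2}$ | $n^{-1/2}(\log p)^{1/r}$ | A spurious factor mimics the informative jumps |
| $\log p\ge C(n/\log n)^{r/2}$ | None, even at $b=1$ | Too few jumps rise above the diffusion |

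Formally setting $r=2$ turns both terms of $\psi_n$ into the familiar $\sqrt{(\log p)/n}$.

## 4 Conclusions

Infinite activity makes time-varying jump betas accessible on a fixed time span. The activity index determines how accurately they can be estimated, how weak a jump factor can be and still be found, and how many candidates can be searched.

Our optimality statements concern rates; we do not claim that $\Sigma$ is the smallest attainable variance. The selection rule, unlike the confidence intervals, is tuned with knowledge of $r$. We have not studied finite-sample performance.

## References

Aït-Sahalia, Y. and Jacod, J. (2009). Estimating the degree of activity of jumps in high frequency data. *Annals of Statistics*, 37.

Aït-Sahalia, Y., Jacod, J. and Xiu, D. (2025). Continuous-time Fama–MacBeth regressions. *Review of Financial Studies*.

Aït-Sahalia, Y., Kalnina, I. and Xiu, D. (2020). High-frequency factor models and regressions. *Journal of Econometrics*, 216.

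Bollerslev, T., Li, S. Z. and Todorov, V. (2016). Roughing up beta: Continuous versus discontinuous betas and the cross section of expected stock returns. *Journal of Financial Economics*, 120.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *International Conference on Machine Learning*.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics*, 28.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

Jin, Y., Kim, Y.-H. and Rao, B. D. (2011). Limits on support recovery of sparse signals via multiple-access communication techniques. *IEEE Transactions on Information Theory*, 57.

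Kim, D. and Shin, M. (2023). High-dimensional time-varying coefficient estimation. arXiv:2202.08419.

Kolokolov, A. and Yu, S. (2026). Realized regularized regressions. arXiv:2604.23023.

Li, J., Liu, Y. and Xiu, D. (2019). Efficient estimation of integrated volatility functionals via multiscale jackknife. *Annals of Statistics*, 47.

Li, J., Todorov, V. and Tauchen, G. (2017). Jump regressions. *Econometrica*, 85.

Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society*, 22.

Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15.

Todorov, V. and Bollerslev, T. (2010). Jumps and betas: A new framework for disentangling and estimating systematic risks. *Journal of Econometrics*, 157.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory*, 55.

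Zhu, H. (2026). Ultra-high-dimensional spot support screening in continuous-time regression. arXiv:2608.08582.

## Appendix A: Proofs

**Notation.** We write $|\cdot|$ for Euclidean and operator norms, and $\mathbb E_{i-1}$ for expectation given $\mathcal F_{t_{i-1}}$. Constants $c,C$ may change between occurrences, and $n$ is always large. We drop the superscript $J$. In the upper bounds, $X$ and $\beta$ stand for $X_A$ and $\beta_A^J$, and $d=|A|$.

Put $\varepsilon_i=\Delta_i^nU$ and $\rho=\Delta_n/h=\varsigma^2u^{2-r}$. In the range of Lemma 1,
$$\rho\le n^{-(1-r/2)},\qquad\varsigma\le C/\sqrt{\log n},\qquad h+\sqrt{\Delta_n}\le C\varsigma^2.\tag{A.1}$$
Let $G(x)=g(x)x^\top$, so that $0\preceq G\preceq I$. The entries of $g$, $\nabla g$ and $G$, their dilations by two, and products of these are constant multiples of members of $\mathcal C$.

### A.1 Estimates on One Sampling Interval

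Call a jump of $X$ *marked* if its norm exceeds $c_*u$, where $c_*\in(0,1)$ is chosen below. Marked jumps have intensity at most $C/h$. Let $X'$ be $X$ minus its marked jumps, and let $x_i'=\Delta_i^nX'$. Let $N_i$ count the marked jumps in $(t_{i-1},t_i]$, and put
$$\Gamma_i(f)=\sum_{t_{i-1}<\tau\le t_i}f(\Delta X_\tau/u).$$

By the Cauchy–Schwarz inequality, the drift of $X'$ is at most $Ch^{-1/2}$. Assumption 2(i) gives $\int_{|z|\le c_*u}|z|^aF_t(dz)\le Cu^{a-r}$ for $a=2,4$. The Burkholder–Davis–Gundy inequality then yields
$$\mathbb E_{i-1}|x_i'|^2\le C\Delta_n,\quad\mathbb E_{i-1}|x_i'|^4\le C(\Delta_n^2+\rho u^4),\quad\mathbb E_{i-1}|x_i'-\Delta_i^nM^X|^2\le C\rho u^2.\tag{A.2}$$
The same bounds hold for increments that start at a stopping time inside the interval.

**Lemma A.1.** For suitable $c_*$ and $C_0$, the following hold.

(i) $\mathbb P(|x_i'|>u\mid\mathcal F_{t_{i-1}})\le Cn^{-10}$.

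(ii) Let $V$ be adapted and càdlàg, with no jump at marked times, and let $a\ge1$. Suppose that $\mathbb E[|V_t-V_\tau|^a\mid\mathcal F_\tau]\le v$ on $\{\tau\le t\}$, for all stopping times $\tau\ge t_{i-1}$ and all $t\le t_i$. Then, for each fixed $k\ge1$,
$$\mathbb E_{i-1}\Bigl[\tbinom{N_i}{k}\Bigr]\le C\rho^k,\qquad\mathbb E_{i-1}\Bigl[\tbinom{N_i}{k}|\Delta_i^nV|^a\Bigr]\le C\rho^kv.$$

(iii) For $f\in\mathcal C$, $\mathbb E_{i-1}f(x_i/u)=\rho\Lambda^u_{t_{i-1}}(f)+O(\rho\varsigma)$. Moreover, $\mathbb E_{i-1}G(x_i/u)\succeq c\rho I$.

(iv) For $f\in\mathcal C$,
$$|\mathbb E_{i-1}[\Gamma_i(f)\varepsilon_i]|\le C\rho\Delta_n,\quad|\mathbb E_{i-1}[f(x_i/u)\varepsilon_i]|\le C\rho\varsigma\sqrt{\Delta_n},\quad\mathbb E_{i-1}|f(x_i/u)\varepsilon_i|^2\le C\rho\Delta_n.$$

*Proof.* (i) Let $D=11\sqrt d$ and $\theta=D(\log n)/u$. For each coordinate $j$, the exponential supermartingale gives
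$$\log\mathbb E_{i-1}e^{\pm\theta x'_{ij}}\le C\theta\sqrt{\rho\Delta_n}+\kappa\theta^2\Delta_n+C\theta^2n^{Dc_*}\rho u^2.$$
Choose $Dc_*<1-r/2$ and $C_0^2\ge\kappa D^2$. By (A.1), the right side is at most $\log n+o(1)$. Apply Markov's inequality at level $u/\sqrt d$.

(ii) Sum over ordered tuples $\tau_1<\dots<\tau_k$ of marked times. Split $\Delta_i^nV$ into its $k+1$ increments between these times, and bound the $a$-th power of each separately. Since $V_{\tau_j}=V_{\tau_j-}$, the compensation formula can be applied successively to $\tau_k,\dots,\tau_1$. Each application contributes a factor $C\rho$, and the chosen increment contributes $v$. The first bound is the same computation without $V$.

(iii) Treating the cases $N_i=0$, $N_i=1$ and $N_i\ge2$ separately gives
$$f(x_i/u)=\Gamma_i(f)+O\bigl(N_i|x_i'|/u+N_i(N_i-1)+\mathbf 1_{\{|x_i'|>u\}}\bigr).\tag{A.3}$$
By (i), (ii) and (A.2), the remainder has conditional mean $O(\rho\varsigma)$. By Assumption 2(ii), $\mathbb E_{i-1}\Gamma_i(f)=\rho\Lambda^u_{t_{i-1}}(f)+O(\rho\sqrt{\Delta_n})$. This proves the first claim.

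For a unit vector $v$, we have $v^\top G(z/u)v\ge4/R^2$ on $\{|v^\top z|>2u,\ |z|\le Ru\}$. For a large constant $R$, this set has $F_t$-measure at least $cu^{-r}$. Hence $\Lambda_t^u(G)\succeq cI$, and the second claim follows.

(iv) At a marked time $\tau$, the absence of common jumps gives $\varepsilon_i=(U_{\tau-}-U_{t_{i-1}})+(U_{t_i}-U_\tau)$. The second term has $\mathcal F_\tau$-conditional mean $O(\Delta_n)$. Therefore
$$\mathbb E_{i-1}[\Gamma_i(f)\varepsilon_i]=\frac1h\int_{t_{i-1}}^{t_i}\mathbb E_{i-1}\bigl[\Lambda_s^u(f)(U_s-U_{t_{i-1}})\bigr]ds+O(\rho\Delta_n).$$
Add and subtract $\Lambda^u_{t_{i-1}}(f)$. Assumption 2(ii) and the bounded drift show that the integrand is $O(\Delta_n)$, which proves the first bound. The second follows from (A.3), (i), (ii) and the Cauchy–Schwarz inequality. For the third, use $|f(x_i/u)|^2\le N_i+\mathbf 1_{\{|x_i'|>u\}}$ and $\mathbb E_{i-1}\varepsilon_i^4\le C$. ∎

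### A.2 Proof of Lemma 1

We treat (2) and (4) together, writing either as
$$H_i=H_{i-1}(I-G_i)+\omega_iI,\qquad0\le\omega_i\le2\Delta_n.$$
All expectations are conditional on the information at the start of the window.

**Moments of $H_i$.** For a row vector $v$ and $a\ge2$,
$$|v(I-G_i)|^a\le|v|^{a-2}\bigl(|v|^2-vG_iv^\top\bigr).$$
By Lemma A.1(iii), every index used by the recursion contracts the conditional $a$-th moment by a factor $1-c\rho$. Since $H_i=\sum_{j\le i}\omega_j(I-G_{j+1})\cdots(I-G_i)$, Minkowski's inequality gives
$$(\mathbb E|H_i|^a)^{1/a}\le C_a\sum_{j\le i}\omega_je^{-c_a\rho(i-j)}\le C_ah.\tag{A.4}$$

**Decomposition.** We have
$$y_i=x_i^\top\beta_{t_{i-1}}+\varepsilon_i+\zeta_i,\qquad\zeta_i=\int_{t_{i-1}}^{t_i}(\beta_{s-}-\beta_{t_{i-1}})^\top dX_s.$$
Let $i_*$ be the last index of the window and $\bar\beta=\ell^{-1}\sum\omega_i\beta_{t_{i-1}}$. The identity $w_ix_i^\top=\omega_iI-(H_i-H_{i-1})$ gives $\sum w_ix_i^\top=\ell I-H_{i_*}$. Summation by parts gives
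$$\sum w_i(y_i-x_i^\top\bar\beta)=\sum H_{i-1}\Delta_i^n\beta+\sum w_i\varepsilon_i-H_{i_*}(\beta_{t_{i_*}}-\bar\beta)+\mathcal R_1+\mathcal R_2,\tag{A.5}$$
where $\mathcal R_1=\sum(\omega_iI-H_{i-1}G_i)\Delta_i^n\beta$ and $\mathcal R_2=\sum w_i\zeta_i$.

We bound these terms in $L^1$, using (A.4).

- The first and third terms are at most $Ch\sqrt\ell$.
- By Lemma A.1(iv), the martingale part of the second is at most $C\varsigma\sqrt{h\ell}$, and its compensator is at most $C\varsigma^2\ell$.
- Lemma A.1(i)–(ii) gives $\mathbb E_{i-1}|G_i\Delta_i^nM^\beta|\le C\rho\sqrt{\Delta_n}$. Assumption 1 gives $\mathbb E_{i-1}|\Delta_i^n(\beta-M^\beta)|\le C\Delta_n$. Hence $\mathbb E|\mathcal R_1|\le C\ell(\sqrt{\Delta_n}+h)$. If $\beta$ is continuous, then $|\Delta_i^n(\beta-M^\beta)|\le C\Delta_n$ pathwise, and the bound improves to $C\ell\sqrt{\Delta_n}$.
- Since $\mathbb E_{i-1}\zeta_i^2\le C\Delta_n^2$ and $\mathbb E_{i-1}|g(x_i/u)|^2\le C\rho$, we have $\mathbb E|\mathcal R_2|\le C\ell\varsigma\sqrt h$.

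By (A.1), the total is at most $C(\varsigma\sqrt{h\ell}+\varsigma^2\ell)$. Finally, $|H_{i_*}|\le\ell/2$ except with probability $Ch/\ell$. On that event the inverse in (3) has norm at most $2/\ell$, and Markov's inequality finishes the proof. ∎

### A.3 Proof of Theorem 1

Part (i) follows from Lemma 1 with $\ell=1$, because $\varsigma^2\asymp h\asymp h_n$ and $\mathbb E|\bar\beta-I\beta|\le C\sqrt{\Delta_n}$.

**The model for the lower bounds.** Let $(\tau_k,R_k)$ be Poisson points on $[0,1]\times(0,1]$ with intensity $dt\,\Pi(dz)$, where $\Pi(dz)=rz^{-1-r}dz$. Let $\xi_{jk}$ be independent symmetric signs, and set
$$L_{j,t}=\sum_{\tau_k\le t}R_k\xi_{jk}.$$
This sum converges in $L^2$. Take independent Brownian motions $W$, $\widetilde W$ and $B$, with $W$ of dimension $p$, and define
$$X=W+L,\qquad Y=\int\beta^\top dL+\widetilde W,\qquad\beta_{1,t}=2+B_{1+t}/10.\tag{A.6}$$
Thus $U=\widetilde W-\int\beta^\top dW$.

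For a unit vector $v$, the Paley–Zygmund inequality gives $\mathbb P(|v^\top\xi_{\cdot k}|\ge1/2)\ge3/16$. So Assumption 2 holds for large $\kappa$. Assumption 1 holds once $B$ is stopped on reaching $\pm10$, which also keeps $\beta_1$ in $[1,3]$. Stopping changes the paths with probability at most $0.02$. We compute without it and subtract this amount at the end.

Given $L$, the model is Gaussian. For an absolutely continuous $f$, possibly depending on $L$, define $(\mathcal Lf)_i=\int_{t_{i-1}}^{t_i}f\,dL_1$ by integration by parts.

**Part (ii).** Set $\beta_j=0$ for $j>1$ and condition on $(L,W)$. For $f$ with $f(0)=0$ and $f'\in L^2$, consider
$$T=10\int_0^1f'(t)\,dB_{1+t}-n\sum_i(\mathcal Lf)_i\,\Delta_i^n\widetilde W.$$
This variable is uncorrelated with every $y_i$, and its covariance with $I\beta_1$ is $\int f$. The posterior law of $I\beta_1$ is therefore Gaussian, with variance at least
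$$\frac{(\int f)^2}{100\int f'^2+n|\mathcal Lf|^2}.\tag{A.7}$$

Form disjoint blocks of $\lceil nh_n\rceil$ sampling intervals, and let $f_k$ be the tent function of height $\sqrt{h_n}$ on block $k$. With probability at least $e^{-2}$, the block contains no jump larger than $u_n$. Given this event,
$$\mathbb E\,n|\mathcal Lf_k|^2\le Cnh_n^2u_n^{2-r}=C.$$
The events $\{n|\mathcal Lf_k|^2\le2C\}$ are thus independent, with probabilities bounded away from zero. With probability tending to one, at least $c/h_n$ of them occur.

Let $f$ be the sum of the corresponding tents. Then $\int f\ge c\sqrt{h_n}$, and the denominator of (A.7) is at most $C/h_n$. The posterior standard deviation is at least $ch_n$. An interval whose length is a sufficiently small multiple of $h_n$ therefore has posterior probability at most $1/4$, which proves (ii). ∎

### A.4 Proof of Theorem 2

Here $\varsigma^2/h\to\vartheta\in(0,\infty)$ and $\rho\asymp u^2$. The quantities $u$, $\varsigma$ and $\sqrt{\Delta_n}/h$ vanish at polynomial rates.

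Index the recursions by $\nu=(k,l,\gamma)$, and put
$$g^\nu(x)=\gamma g(x/l)/l,\qquad G^\nu(x)=\gamma G(x/l),\qquad\eta_i^\nu=H_i^\nu/h.$$
By (A.4), every moment of $\eta_i^\nu$ is uniformly bounded. Let $\alpha_\nu$ be the weight of $\widehat\beta_\nu$ in $\widetilde\beta_k$. For each $k$,
$$\sum_{l,\gamma}\alpha_\nu=1,\qquad\sum_\gamma\alpha_\nu/\gamma=0\ \text{ for each }l,\qquad\sum_{l,\gamma}\alpha_\nu/l^2=0.\tag{A.8}$$

**Step 1: Remainders.** The choice of $\omega_i$ gives $\bar\beta-I\beta=O_p(h^{9/8}+\sqrt{\Delta_n})=o_p(h)$. Since $\rho n_0\to\infty$, (A.4) gives $H_n=o_p(h)$. Continuity of $\beta$ gives $\mathcal R_1=o_p(h)$.

In $\zeta_i$ we may truncate the integrand at norm $\sqrt{\Delta_n}\log n$, because with probability tending to one this changes no term. Split $dX$ into marked jumps and $dX'$. For the former, use
$$\int_{|z|>c_*u}|z|F_t(dz)\le C(1+u^{1-r})\log n.$$
For the latter, use Lemma A.1(ii) with $a=1$ and $v=C\Delta_n\log n$. We obtain
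$$h^{-1}\mathbb E|\mathcal R_2|\le C(\log n)^2\bigl(\varsigma+\sqrt{\Delta_n}/h+\rho/u\bigr)\to0.$$
Thus (A.5) becomes
$$h^{-1}(\widehat\beta_\nu-I\beta)=\sum_i\eta^\nu_{i-1}\Delta_i^n\beta+\frac1u\sum_{i\equiv k}\eta^\nu_{i-1}g^\nu(x_i/u)\varepsilon_i+o_p(1).$$

**Step 2: Expansion of the noise.** The second-order version of (A.3) is
$$g^\nu(x_i/u)=\Gamma_i(g^\nu)+\Gamma_i(\nabla g^\nu)\frac{x_i'}u+O\Bigl(N_i\frac{|x_i'|^2}{u^2}+N_i(N_i-1)+\mathbf 1_{\{|x_i'|>u\}}\Bigr).$$
By (A.2) and Lemma A.1, its remainder contributes at most $C(\varsigma/h)(\varsigma^2+\sqrt\rho)\to0$ in $L^1$. The same bound allows us to replace $x_i'$ by $\Delta_i^nM^X$.

We next replace $\varepsilon_i$ by $e_i=\Delta_i^nM^U$. Fix $\delta>0$, and apply Lemma A.1(ii) to the process counting jumps of $U$ larger than $\delta$. The expected number of intervals containing both such a jump and a marked jump is $O(\rho/\delta^2)$. Those jumps can therefore be ignored.

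The rest of $U-M^U$ has bounded drift, and its predictable quadratic variation grows at rate at most $\kappa\delta^{2-r'}$. Apply Lemma A.1(ii) and the first bound of (iv) to it. Its contribution is at most $C\delta^{1-r'/2}+o(1)$ in $L^1$. Letting $\delta\to0$ gives
$$h^{-1}(\widehat\beta_\nu-I\beta)=\sum_i\eta^\nu_{i-1}\Delta_i^n\beta+\frac1u\sum_{i\equiv k}\eta^\nu_{i-1}\Gamma_i(g^\nu)e_i+\mathcal B_n^\nu+o_p(1),\tag{A.9}$$
where
$$\mathcal B_n^\nu=u^{-2}\sum_{i\equiv k}\eta^\nu_{i-1}\Gamma_i(\nabla g^\nu)\,\Delta_i^nM^X\,e_i.$$

**Step 3: Averaging the recursions.** Let $\Phi_i$ be $\eta_i^\nu$ or $\eta_i^\nu\otimes\eta_i^{\nu'}$. Regard it as a step process with value $\Phi_{i-1}$ on $(t_{i-1},t_i]$. For processes bounded in $L^2(\mathbb P\otimes dt)$, write $\Phi\rightharpoonup\bar\Phi$ if $\int_0^t\Phi\to\int_0^t\bar\Phi$ in probability for every $t$. We use three facts.

- If $\Phi\rightharpoonup\bar\Phi$, then $\int_0^t\Phi\varphi\to\int_0^t\bar\Phi\varphi$ for every $\varphi\in L^2(\mathbb P\otimes dt)$, by approximation with step processes. For progressive $\varphi$, we may replace $\int_{t_{i-1}}^{t_i}\varphi$ by its conditional mean. Indeed, $\max_i|\Phi_i|$ has $L^2$ norm $O(n^{1/4})$, so Davis's inequality bounds the error by $O(n^{-1/4})$.
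- By boundedness and Assumption 2(ii), $\Lambda_t^u(f)\to\Lambda_t(f)$ in $L^2$, uniformly in $t$. The limit is $L^2$-continuous in $t$, and $\Lambda_t(f(\cdot/l))=l^{-r}\Lambda_t(f)$.
- We have $\mathbb E|\Phi_i-\Phi_{i-1}|\le C\rho$. Hence, if $\varphi$ is a product of processes $\Lambda_t(f)$ and bounded càdlàg processes,
$$\Delta_n\sum_{i\le nt,\ i\equiv k}\Phi_{i-1}\varphi_{t_{i-1}}=\frac1m\int_0^t\Phi\varphi+o_p(1).$$

Sum the identity $h(\eta^\nu_i-\eta^\nu_{i-1})=\omega_iI-h\eta^\nu_{i-1}G^\nu_i$ over $i\le nt$, where $G_i^\nu=\mathbf 1_{\{i\equiv k\}}G^\nu(x_i/u)$. The left side vanishes in the limit. Replacing $G_i^\nu$ by its conditional mean costs a martingale of variance $O(h)$. Lemma A.1(iii) then gives $\eta^\nu\Lambda(G^\nu)\rightharpoonup mI$, so
$$\eta^\nu\rightharpoonup\bar\eta^\nu:=m\Lambda(G^\nu)^{-1}=m\gamma^{-1}l^r\Lambda(G)^{-1}.$$

For $\Phi=\eta^\nu\otimes\eta^{\nu'}$, up to an $L^1$ error $O(\rho\Delta_n)$,
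$$h(\Phi_i-\Phi_{i-1})=\omega_i(I\otimes\eta^{\nu'}_{i-1}+\eta^\nu_{i-1}\otimes I)-h\Phi_{i-1}\bigl[I-(I-G_i^\nu)\otimes(I-G_i^{\nu'})\bigr].$$
The same argument gives
$$\eta^\nu\otimes\eta^{\nu'}\rightharpoonup m(I\otimes\bar\eta^{\nu'}+\bar\eta^\nu\otimes I)\,\Lambda\bigl(G^\nu\otimes I+I\otimes G^{\nu'}-\mathbf 1_{\{k=k'\}}G^\nu\otimes G^{\nu'}\bigr)^{-1}.\tag{A.10}$$
The inverse is bounded, because the matrix being inverted dominates $\Lambda(G^\nu)\otimes I$. For $k\ne k'$, the limit equals $\bar\eta^\nu\otimes\bar\eta^{\nu'}$.

Put $\widetilde\eta^k=\sum_{l,\gamma}\alpha_\nu\eta^\nu$. By (A.8),
$$\widetilde\eta^k\rightharpoonup0,\qquad\widetilde\eta^k\otimes\widetilde\eta^{k'}\rightharpoonup0\quad(k\ne k').$$
In particular, the drift of $\beta$ makes no contribution to the limit.

**Step 4: The measurement-error bias.** Let $V,V'$ be coordinates of $(M^X,M^U)$, with spot covariance $c_t$. We claim that, for $f\in\mathcal C$,
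$$\mathbb E_{i-1}[\Gamma_i(f)\Delta_i^nV\Delta_i^nV']=\rho\Delta_n\bigl(\Lambda_{t_{i-1}}(f)c_{t_{i-1}}+o_i\bigr),\tag{A.11}$$
where $|o_i|\le C$ and $\Delta_n\sum\mathbb E|o_i|\to0$.

Center $V,V'$ at $t_{i-1}$. Conditioning at each marked time shows that the left side equals
$$\mathbb E_{i-1}\sum_\tau f(\Delta X_\tau/u)\Bigl(V_\tau V'_\tau+\int_\tau^{t_i}c_s\,ds\Bigr).$$
Freeze $c_s$ at $t_{i-1}$, apply the compensation formula, and freeze $\Lambda_s^u$ by Assumption 2(ii). The two terms combine through $(s-t_{i-1})+(t_i-s)=\Delta_n$. Writing $\mathrm{osc}_i$ for the oscillation of $c$ on the interval, we find
$$|o_i|\le C\,\mathbb E_{i-1}[(1+N_i/\rho)\,\mathrm{osc}_i]+C\sqrt{\Delta_n}+C|\Lambda^u_{t_{i-1}}(f)-\Lambda_{t_{i-1}}(f)|.$$
Only the term containing $N_i$ needs an argument. For every $\delta>0$,
$$h\sum N_i\,\mathrm{osc}_i\le\delta h\sum N_i+C\Bigl(h^2\sum N_i^2\Bigr)^{1/2}\#\{i:\mathrm{osc}_i>\delta\}^{1/2}.$$
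The count stays bounded because $c$ is càdlàg, and $h^2\sum\mathbb EN_i^2=O(h)$. Since $h\sum N_i$ is bounded in $L^2$, the left side tends to zero in $L^1$. This proves (A.11).

The martingale part of $\mathcal B_n^\nu$ has variance $O(\varsigma^4/h)\to0$. Let $c^{XU}$ be the spot covariance of $X$ and $U$. By (A.11) and Step 3,
$$\mathcal B_n^\nu\xrightarrow{\ \mathbb P\ }\frac\vartheta{l^2}\int_0^1\Lambda_t(G)^{-1}\Lambda_t(\nabla g)\,c_t^{XU}dt.$$
These limits cancel in $\widetilde\beta_k$, by (A.8).

**Step 5: Stable convergence.** We have shown that $h^{-1}(\widetilde\beta_k-I\beta)=\sum_i\Xi_i^k+o_p(1)$, where
$$\Xi_i^k=\widetilde\eta^k_{i-1}\Delta_i^nM^\beta+\Psi_i^k,\qquad\Psi_i^k=\mathbf 1_{\{i\equiv k\}}\frac{e_i}u\sum_{l,\gamma}\alpha_\nu\eta^\nu_{i-1}\Gamma_i(g^\nu).$$
We use the following case of Theorem IX.7.28 of Jacod and Shiryaev (2003). Let $\Xi_i$ be square-integrable and $\mathcal F_{t_i}$-measurable. Suppose that, in probability and for every $t$:

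(a) $\sum|\mathbb E_{i-1}\Xi_i|\to0$ and $\sum\mathbb E_{i-1}|\Xi_i|^4\to0$;

(b) $\sum_{i\le nt}\mathbb E_{i-1}\Xi_i\Xi_i^\top\to\mathcal V_t$, for a continuous process $\mathcal V$;

(c) $\sum_{i\le nt}\mathbb E_{i-1}[\Xi_i\Delta_i^nQ]\to0$ for every bounded martingale $Q$.

Then $\sum\Xi_i$ converges stably to a conditionally $N(0,\mathcal V_1)$ vector.

For (a), Lemma A.1 bounds the two sums in $L^1$ by $C\rho/u$ and $C(\Delta_n+\varsigma^4/h)$. Both vanish.

For (b), the cross terms between $\Psi$ and $M^\beta$ total $O_p(\rho/u)$. Also $\Gamma_i(f)\Gamma_i(f')=\Gamma_i(ff')+O(N_i(N_i-1))$. By Step 3 and (A.11), different groups have zero limiting covariance, and each group has covariance
$$\Sigma=\int_0^1\sum_{\nu,\nu'}\alpha_\nu\alpha_{\nu'}\,\mathcal Q_t^{\nu\nu'}\Bigl[c_t^\beta+\frac\vartheta m\,c_t^U\Lambda_t(g^\nu g^{\nu'\top})\Bigr]dt.\tag{A.12}$$
The sum runs over one group, and $c^\beta$ is the spot covariance of $\beta$. The linear map $\mathcal Q^{\nu\nu'}$ is the limit of $E\mapsto\eta^\nu E\eta^{\nu'\top}$ given by (A.10). It does not depend on the group.

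For (c), the Kunita–Watanabe inequality shows that $\langle M^\beta,Q\rangle$ and $\langle M^U,Q\rangle$ have densities in $L^2(\mathbb P\otimes dt)$. The contribution of $M^\beta$ vanishes because $\widetilde\eta^k\rightharpoonup0$.

For $\Psi$, let $\Gamma_s$ and $e_s$ be the running values of $\Gamma_i(g^\nu)$ and $e_i$ inside the interval. Let $\widetilde\Gamma$ be the compensated version of $\Gamma$. The product rule gives
$$\Gamma_i(g^\nu)e_i=\int\Gamma_{s-}\,dM_s^U+\int e_s\,d\widetilde\Gamma_s+\frac1h\int\Lambda_s^u(g^\nu)e_s\,ds.$$
Multiply by $\eta^\nu/u$ and consider the three terms in turn.

The first integrand is bounded in $L^2(\mathbb P\otimes dt)$ and is supported on a set of measure $O(\rho)$. Its integral against the density of $\langle M^U,Q\rangle$ therefore tends to zero absolutely.

By the Cauchy–Schwarz inequality and compensation, the second term contributes at most
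$$C\Bigl(\frac{\varsigma^2}h\Bigr)^{1/2}\Bigl(\mathbb E\sum_\tau|g^\nu(\Delta X_\tau/u)|\,(\Delta Q_\tau)^2\Bigr)^{1/2}.$$
This vanishes by dominated convergence, because $g(z/u)\to0$ for each fixed $z$.

The second moments of the third term sum to $O(\Delta_n^2/(uh)^2)\to0$. This establishes (c).

**Step 6: Positivity.** Let $\bar w(z)=\sum_{l,\gamma}\alpha_\nu\bar\eta^\nu g^\nu(z)$. The contribution of $c^\beta$ to (A.12) is nonnegative. Expanding the remaining square around $\bar\eta$ gives
$$v^\top\Sigma v\ge\frac\vartheta m\int_0^1c_t^U\Lambda_t\bigl((v^\top\bar w)^2\bigr)dt.$$
For $v\ne0$ the integrand is positive, since $\int v^\top\bar w(z)z^\top\Lambda_t(dz)=mv^\top\ne0$. ∎

### A.5 Proof of Theorem 3

The left side of (6) is $\widehat N(u)=\sum\operatorname{tr}G(x_i/u)$. For deterministic $u\asymp u_n$, Lemma A.1(iii) and a martingale variance bound give
$$u^r\widehat N(u)-\int_0^1\operatorname{tr}\Lambda_t^u(G)\,dt\xrightarrow{\ \mathbb P\ }0,$$
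uniformly over $\mathcal P$. The integral lies between two positive constants, and $\widehat N(u)/u^2$ is nonincreasing in $u$. Hence $\widehat u/u_n$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. That set contains a bounded number of grid points, so a union bound proves the first claim.

For the second, pass to a subsequence along which $\widetilde u_n/u_n\to\lambda\in[1,2]$ for some powers of two $\widetilde u_n$. For each fixed integer $j$, at $u=2^j\widetilde u_n$,
$$\frac{\widehat N(u)}{nu^2}\xrightarrow{\ \mathbb P\ }(2^j\lambda)^{-(2+r)}\int_0^1\operatorname{tr}\Lambda_t(G)\,dt.$$
Almost surely, none of these limits equals $\Upsilon$. Thus $\widehat u=2^{j_0}\widetilde u_n$ with probability tending to one, where $j_0$ is bounded and, given $\Upsilon$, is $\mathcal F$-measurable.

For each fixed $j$, Theorem 2 shows that $s_v=O_p(h_n)$ and that the statistic converges stably to a $t_{m-1}$ variable independent of $\mathcal F$. Sum over the events $\{j_0=j\}$ and integrate over $\Upsilon$. Every subsequence has a further subsequence of the kind considered, so the claim follows. ∎

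### A.6 Proof of Theorem 4

Each block has length between $1/(2K)$ and $2/K$. Choose $\epsilon>0$ with $2\epsilon^{\pi/8}\le e^{-1}$. Then choose $C_2$ and $z$ so that the probability bound in Lemma 1 is at most $\epsilon$. For small $c$, the restriction on $p$ ensures $u\ge C_0\sqrt{\Delta_n\log n}$.

If $u=u_n$, the error bound in Lemma 1 is at most $Ch_n\sqrt K$. Otherwise it is at most $C\varsigma\le Cn^{-1/2}K^{1/r}$. In both cases it is at most $\lambda_n$ when $C_3$ is large.

Say that block $k$ *fails* for $A\supseteq S$ if $|\widehat\beta^{A,k}-\bar\beta|>\lambda_n$. Given the past, each block fails with probability at most $\epsilon$. The probability that at least $\pi K/8$ blocks fail is therefore at most $2^K\epsilon^{\pi K/8}\le e^{-K}$. There are at most $p^{4\bar q}$ sets to consider. So, except with probability $1/p$, fewer than $\pi K/8$ blocks fail for every one of them.

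On this event $S$ is adequate, because the added factors have zero betas. Now suppose that $\Omega(3\lambda_n,\pi)$ also occurs, and let $A$ omit some $j\in S$. The interval associated with $j$ contains at least $\pi K/2-2\ge\pi K/3$ whole blocks. For $A'=A\cup S$, more than $\pi K/3-\pi K/8>\pi K/6$ of these blocks do not fail. On each of them $|\widehat\beta_j^{A',k}|\ge2\lambda_n$, so $A$ is not adequate.

Every adequate set thus contains $S$, and $\widehat S=S$. ∎

### A.7 Proof of Theorem 5

Draw $j^*$ uniformly from $\{2,\dots,p\}$, and let $\mathcal I$ be its mutual information with the data. By Fano's inequality, any estimate of $j^*$ errs with probability at least $1-(\mathcal I+\log2)/\log(p-1)$. It suffices to construct models in which $S$ determines $j^*$ and $\mathcal I\le\frac14\log p$.

For (i), use (A.6) with $\beta_{j^*}\equiv b$ and $S=\{1,j^*\}$. We show that
$$\mathcal I\le C\min\bigl\{b^2/h_n^2,\ (nb^2)^{r/2}\bigr\}.\tag{A.13}$$
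This is at most $\frac14\log p$ when $b\le c\psi_n$ and $c$ is small.

**The first bound in (A.13).** Reveal $(L,W)$. Let $P_j$ be the conditional law of $(y_i)$ when $j^*=j$, and let $P_0$ be the law with $b=0$. For any $f$ with $f'\in L^2$, we obtain $P_j$ from $P_0$ by shifting $\beta_1$ by $f$ and each $\Delta_i^n\widetilde W$ by
$$D_i=b\Delta_i^nL_j-(\mathcal Lf)_i.$$
The Cameron–Martin formula and data processing give
$$\mathrm{KL}(P_j\|P_0)\le50\Bigl(f(0)^2+\int f'^2\Bigr)+\frac n2\sum_iD_i^2.$$

Call jump $k$ *isolated* if $R_k>u_n$ and no larger jump lies within time $1/(nR_k^2)$ of it. Let $f$ interpolate linearly the values $b\xi_{1k}\xi_{jk}$ at isolated jump times. Extend it as a constant at both ends, and take $f=0$ if there are no isolated jumps. Then $|f|\le b$, and isolated jumps cancel from $D_i$.

Given the times, the sizes and the products $\xi_{1k}\xi_{jk}$, the remaining terms carry independent symmetric signs. By the Mecke formula for Poisson processes,
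$$n\,\mathbb E\sum_iD_i^2\le4nb^2\Bigl(\int_0^{u_n}z^2\,\Pi(dz)+\int_{u_n}^1z^2\,\frac{2z^{-r}}{nz^2}\,\Pi(dz)\Bigr)\le\frac{Cb^2}{h_n^2}.$$

A gap of length $x$ between consecutive isolated jumps contributes at most $4b^2/x$ to $\int f'^2$. Gaps longer than $h_n$ contribute at most $4b^2/h_n^2$ in total. Every other gap has length at least $1/(nz^2)$, where $z$ is the smaller of its two jumps. Bound their contribution by summing over all such pairs of jumps. Since $nh_n=u_n^{-2}$, the Mecke formula gives the bound
$$8b^2\int_{u_n}^1z^{-r}\log(z^2/u_n^2)\,\Pi(dz)\le\frac{Cb^2}{h_n^2}.$$
Hence $\mathcal I\le\max_j\mathbb E\,\mathrm{KL}(P_j\|P_0)\le Cb^2/h_n^2$.

**The second bound in (A.13).** Reveal $B$ as well. The observations reduce to $b\Delta_i^nL_{j^*}+\Delta_i^n\widetilde W$. Their entropy given $L$ is at most their entropy given only the jump times and sizes. The Gaussian entropy bound and subadditivity of $\log(1+x)$ give
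$$\mathcal I\le\frac12\,\mathbb E\sum_i\log\Bigl(1+nb^2\sum_{t_{i-1}<\tau_k\le t_i}R_k^2\Bigr)\le\frac12\int\log(1+nb^2z^2)\,\Pi(dz)\le C(nb^2)^{r/2}.$$

**Part (ii).** Take $S=\{j^*\}$ and $\beta_{j^*}\equiv1$. Let $a_n=\delta\sqrt{\Delta_n\log n}$, with $\delta$ small. Keep the common jumps of $L$ that exceed $a_n$. Replace the smaller jumps by processes $L_j'$ that are independent across $j$ and have the same marginal laws as before.

For a unit vector $v$ supported on $d\le2\bar q$ coordinates,
$$F_t(|v^\top z|>u)\ge\tfrac3{16}\,\Pi(z>2\sqrt d\,u).$$
So Assumption 2 still holds, uniformly in $n$.

Reveal the large jumps of $X$ and of $Y$. Given $j^*$, they are independent of the remaining data, so $\mathcal I$ is at most the sum of the information in the two parts. Given the large jumps of $X$, each large jump of $Y$ carries at most one bit. The first part therefore contributes at most
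$$a_n^{-r}\log2\le C(n/\log n)^{r/2}.$$

For the second part, compare with the law under which the response is standard Brownian motion independent of the factors. By the chain rule, its contribution is at most $n\,\mathrm{KL}(P\|N(0,I_2))$. Here $P$ is the law of $(\xi,\xi)+N(0,I_2)$, with $\xi=\sqrt n\,\Delta_1^nL_1'$. The variable $\xi$ is symmetric, with $\mathbb E\xi^2\le Ca_n^{2-r}$ and $\mathbb E\xi^4\le C$.

Let $\varrho=(2-r)/8$ and $E=\{\xi^2\le\varrho\log n\}$. For $\theta=4\sqrt{(\log n)/\varrho}$ and small $\delta$,
$$\log\mathbb Ee^{\theta\xi}\le\theta^2n^{4\delta/\sqrt\varrho}\,\mathbb E\xi^2\to0.$$
Hence $\mathbb P(E^c)\le Cn^{-4}$. By convexity, $E^c$ contributes at most $\mathbb E[\xi^2\mathbf 1_{E^c}]\le Cn^{-2}$ to the divergence.

On $E$, bound the divergence by the chi-square divergence. For independent copies $\xi_1,\xi_2$ of $\xi$ conditioned on $E$, the latter equals
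$$\mathbb E\cosh(2\xi_1\xi_2)-1\le2n^{2\varrho}(\mathbb E\xi^2)^2.$$
The second part thus contributes $O(n^{r/2-(2-r)/4}\log^2n)$, which is $o((n/\log n)^{r/2})$. Altogether $\mathcal I\le C(n/\log n)^{r/2}$, and (ii) follows. ∎
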